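# EXACT LIMITS TO THE UNIFORM CONSISTENCY OF BAYESIAN VARIABLE SELECTION FROM BELOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most objective Bayes factors for normal regression depend on the data only through the coefficient of determination of each model. With a fixed number $k$ of regressors they lead to consistent variable selection. We find how far any such procedure can go when $k/n\to c\in(0,1)$. The design is assumed well conditioned, and consistency is required uniformly over all submodels whose squared standardized coefficients lie between $n^\gamma$ and $n^\omega$. Put $L=-\log(1-c)$. If $\gamma<\min(L,\omega/2)$, every criterion that scores each model by a nondecreasing function of its own $R^2$ fails, although the true model is easily recovered by other means. If $\gamma>\min(L,\omega/2)$, some Bayesian procedure of this kind is consistent. When $\omega>2\gamma$, the critical exponent for posterior consistency within the class of mixtures of $g$-priors is exactly $2L$. Below it, no model prior rescues the intrinsic priors or the Schwarz approximation. For $\gamma=1$ and $\omega>2$, the critical values of $c$ for the two classes are $1-e^{-1}$ and $1-e^{-1/2}$.

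## 1. Introduction

A Bayesian comparison of many regression models is usually built from Bayes factors against one base model. Casella, Girón, Martínez and Moreno (2009) studied two choices: the intercept-only model (selection *from below*) and the full model (selection *from above*). For fixed $k$ they proved that both are consistent in the whole class of normal linear models, for intrinsic priors and many others. In that setting neither the prior nor the direction of encompassing matters asymptotically.

Later work lets $k$ grow. Moreno, Girón and Casella (2010) treated pairs of nested models with $k=O(n)$. Johnson and Rossell (2012) showed that local priors fail beyond $k\approx\sqrt n$ when the prior odds between models are bounded. Moreno, Girón and Casella (2015) concluded that, for a fixed true model, a hierarchical model prior restores consistency up to $k=O(n)$. Yang and Womack (2019) reached true models of size $n/\log n$ for a particular pair of priors, and Rossell (2022) gave rates for models of size $o(n)$. These analyses concern specified families of priors, and leave open what a better choice could achieve.

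We settle this for selection from below when $k/n\to c\in(0,1)$ and the design is well conditioned. We ask for consistency uniformly over true models of every size, with squared standardized coefficients in $[n^\gamma,n^\omega]$. With $L=-\log(1-c)$, the critical value of $\gamma$ is

- $\min(L,\omega/2)$ for all procedures from below (Theorems 1 and 2);
- $2L$ for posterior consistency of mixtures of $g$-priors, provided $\omega>2\gamma$ (Theorems 3 and 4).

The lower bounds allow arbitrary model priors, which need not be exchangeable. In contrast, a familiar criterion from above works for every $\gamma>0$. Encompassing from below therefore costs a power of $n$ in signal strength, however small $c$ is.

The obstruction comes from transitivity. Rejecting spurious regressors forces many small preferences between neighboring models. Chained together, these force a preference for a badly underfitted model. The size of each small preference comes from the classical fact that the best $m$ of $k$ noise variables explain about $2m\log(k/m)$ units of variance [Foster and George (1994), Birgé and Massart (2007) and, for unknown variance, Baraud, Giraud and Huet (2009)]. The use of a block of large coefficients to hide the others is borrowed from the conditional Lindley paradox of Som, Hans and MacEachern (2014), who proved it for particular priors with $n$ fixed. We know of no earlier bound covering all criteria based on $R^2$.

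Section 2 defines the procedures, and Section 3 collects sampling properties of the ratios of residual sums of squares. Section 4 finds the boundary for all procedures from below, and Section 5 treats the conventional priors. Section 6 is a discussion. The Appendix converts a criterion into a prior.

## 2. Procedures from below

### 2.1. *Sampling models and consistency*

Let
$$\mathbf y=\alpha\mathbf 1+\sigma(\mathbf X\theta+\varepsilon),\qquad \varepsilon\sim \mathrm N_n(0,\mathbf I),$$
where the $k$ columns of $\mathbf X$ are centered and have unit length. If a regressor of unit empirical variance has coefficient $\beta_i$, then $\theta_i=\sqrt n\,\beta_i/\sigma$. We assume throughout the following condition.

**Condition (E).** $k/n\to c\in(0,1)$, and the eigenvalues of $\mathbf X'\mathbf X$ lie in $[1/K,K]$ with $K=n^{o(1)}$.

For fixed $0<\gamma\le\omega<\infty$, let
$$\Theta=\{\theta:\ \text{for each } i,\ \theta_i=0\ \text{ or }\ n^\gamma\le\theta_i^2\le n^\omega\}.$$
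A model is a subset $M$ of $F=\{1,\dots,k\}$, and always includes the intercept. The true model $T$ is the support of $\theta$, and $t=|T|$. Let $\mathbf H_M$ be the projection onto the columns indexed by $M$, and put
$$\mathcal B_M=\frac{RSS_M}{RSS_\emptyset}=1-R_M^2,\qquad z_M=-\log\mathcal B_M .$$
These statistics do not involve $\alpha$ or $\sigma$. We therefore work in $\mathbf 1^\perp$, of dimension $\nu=n-1$, and take $\mathbf y=\mathbf X\theta+\varepsilon$.

A *criterion from below* gives $M$ the score $s_M(z_M)$, where each $s_M:[0,\infty)\to[-\infty,\infty)$ is nonrandom and nondecreasing. The functions may depend in any way on $M$, $n$, $\mathbf X$, $\gamma$ and $\omega$. The criterion is *consistent on* $\Theta$ if
$$\inf_{\theta\in\Theta}P_\theta(T\text{ is the unique maximizer of the score})\to1 .$$

### 2.2. *Bayes factors*

Give $M$ a prior probability $\pi(M)$ and the parameter prior $\sigma^{-1}d\alpha\,d\sigma\,Q_M(d\theta_M)$, with $Q_M$ a probability measure. We call this a *Bayesian procedure from below* if each Bayes factor $BF_M$ against the intercept-only model is a function of $\mathcal B_M$. Then
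$$P(M|\mathbf y)=\frac{w_M(\mathcal B_M)}{\sum_{M'}w_{M'}(\mathcal B_{M'})},\qquad w_M=\pi(M)BF_M. \tag{1}$$
The procedure is *posterior consistent on* $\Theta$ if $\inf_{\Theta}E_\theta P(T|\mathbf y)\to1$.

LEMMA 1. *For every Bayesian procedure from below, $s_M(z)=\log w_M(e^{-z})$ is a criterion from below.*

PROOF. For $M=\emptyset$ the weight is constant. Otherwise let $\mathbf u=\mathbf y/\|\mathbf y\|$ and $\rho\sim\chi_\nu$. Integrating out $\alpha$ and $\sigma$ gives
$$BF_M=\int e^{-\|\mathbf X_M\theta_M\|^2/2}\,E\exp(\rho\,\mathbf u'\mathbf X_M\theta_M)\,Q_M(d\theta_M).$$
By hypothesis, this is unchanged when an orthogonal transformation of the span of $\mathbf X_M$ is applied to $\mathbf u$. Averaging over these transformations gives $BF_M=\int\psi_{|M|}(\|\mathbf X_M\theta_M\|,\mathcal B_M)\,dQ_M$, where
$$\psi_j(r,B)=e^{-r^2/2}E\cosh\big(r\rho\,\Xi_j\sqrt{1-B}\big). \tag{2}$$
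Here $\Xi_j$ is one coordinate of a uniform unit vector in $\mathbb R^j$, independent of $\rho$. The function (2) is nonincreasing in $B$. □

The usual examples are the mixtures of $g$-priors [Liang et al. (2008)], for which
$$BF_M=\int(1+g)^{(\nu-|M|)/2}(1+g\mathcal B_M)^{-\nu/2}\,\pi_M(dg). \tag{3}$$
The intrinsic Bayes factor from below has this form, with $g=n/\{(|M|+2)\sin^2\varphi\}$ and $\varphi$ uniform on $(0,\pi/2)$ [Moreno, Girón and Casella (2010)].

We call the weights in (1) *regular* if each $w_M$ is either identically zero, or positive with

- $\log w_M(B)$ convex and nonincreasing on $(0,1]$, and
- $B^{n/2}w_M(B)$ nondecreasing.

In the positive case $s_M$ is Lipschitz with constant $n/2$. Mixtures of log-convex functions are log-convex, so (3) gives regular weights for all $\pi_M$ and all model priors. So does the Schwarz approximation $n^{-|M|/2}\mathcal B_M^{-n/2}$.

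## 3. Sampling behavior of $\mathcal B_M$

We use the notation
$$\ell=\log n,\qquad j_0=\lceil n/\ell\rceil,\qquad \delta=\frac{\ell^{1/4}}{\sqrt n},\qquad p(j)=\log\frac n{n-j},$$
so that $p(k)\to L$. All statements are for large $n$, and $C$ denotes a constant that may change from line to line. "With high probability" (w.h.p.) means with probability $1-o(1)$. All $o(1)$ terms are uniform in the parameters, models, sets and levels involved.

The first lemma places $z_T$ at any prescribed level. Fix $\eta\in(0,1/10)$ and let $J=[(\gamma+\eta)\ell,(\omega-\eta)\ell]$.

LEMMA 2. *Let $M_0\subseteq T$, $|M_0|=j_0$ and $z\in J$. There is a $\theta\in\Theta$ with support $T$ such that, w.h.p.,*
$$|z_T-z|\le\delta\qquad\text{and}\qquad z_{M_0}\ge z-(\gamma+\eta)\ell .$$

PROOF. Put $\theta_i=n^{\gamma/2}$ on $T\setminus M_0$. Let the coordinates in $M_0$ share a value that runs from $n^{\gamma/2}$ to $n^{\omega/2}$. By (E), the quantity
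$$\log\frac{\nu+\|\mathbf X\theta\|^2}{\nu-t}$$
starts below $(\gamma+o(1))\ell$ and ends above $(\omega-o(1))\ell$. Stop where it equals $z$.

Now $\|\mathbf y\|^2$ and $RSS_T$ are chi-square variables, the first noncentral, with means $\nu+\|\mathbf X\theta\|^2$ and $\nu-t$. Their variances are at most four times their means. Chebyshev's inequality gives $P(|z_T-z|>\delta)\le C/(n\delta^2)\to0$. Finally, $RSS_{M_0}\le2Kkn^\gamma+2\|\varepsilon\|^2$, so that $z_T-z_{M_0}\le(\gamma+o(1))\ell$ w.h.p. □

The second lemma bounds from below the gain from spurious regressors.

LEMMA 3. (i) *Suppose $k-t\ge n/\ell$, and let $m=\lceil n^{1/2+\eta}\rceil$. W.h.p., at least $n^{1/3}$ models $U\supset T$ of size $t+m$ satisfy*
$$z_U-z_T\ge(1-8\eta)\frac{m\ell}{n-t}.$$

(ii) *Let $I\subseteq F\setminus T$ have at least $n^{1-\eta}$ elements. W.h.p., at least $n^\eta$ indices $i\in I$ satisfy*
$$z_{T\cup\{i\}}-z_T\ge h_t:=\frac{2(1-4\eta)\ell}{n-t}.$$
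*Moreover, the vector of increments $(z_{T\cup\{i\}}-z_T)_{i\notin T}$ is independent of $z_T$.*

PROOF. For $i\notin T$, let $\mathbf e_i$ be the unit vector along $(\mathbf I-\mathbf H_T)\mathbf X_i$, and put $\xi_i=\mathbf e_i'\mathbf y$. The $\xi_i$ are standard normal. Since $\|(\mathbf I-\mathbf H_T)\mathbf X_i\|^2\ge1/K$, their correlation matrix satisfies $\mathbf R\preceq K^2\mathbf I$. By the Schur product theorem, all entrywise powers of $\mathbf R$ satisfy the same bound.

Let $N$ count the indices in a given set with $\xi_i>x$. Let $a_r$ be the coefficients of $1\{\cdot>x\}$ in the orthonormal Hermite basis. By Mehler's formula,
$$\operatorname{Var}N=\sum_{r\ge1}a_r^2\sum_{i,i'}R_{ii'}^r\le K^2\,EN .$$
Hence $P(N<EN/2)\le4K^2/EN$. Also, w.h.p. $RSS_T\le(1+\eta)(n-t)$, and then for all $U\supset T$,
$$z_U-z_T\ge\frac{RSS_T-RSS_U}{(1+\eta)(n-t)}. \tag{4}$$

For (i), take $x^2=(1-6\eta)\ell$ and the set $F\setminus T$. Then $EN\ge n^{1/2+3\eta-o(1)}$, so $N\ge n^{1/2+2\eta}$ w.h.p. The average of $\|\sum_{i\in S}\mathbf e_i\|^2$ over the $m$-subsets $S$ of these $N$ indices is at most $m+K^2m^2/N=m(1+o(1))$. By Markov's inequality, it is at most $(1+\eta)m$ for a fraction at least $\eta/2$ of the subsets. There are at least $\eta N/2\ge n^{1/3}$ such subsets. For each of them,
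$$RSS_T-RSS_{T\cup S}\ge\frac{(\sum_S\xi_i)^2}{\|\sum_S\mathbf e_i\|^2}\ge\frac{mx^2}{1+\eta},$$
and (4) gives (i).

For (ii), take $x^2=2(1-3\eta)\ell$ and the set $I$. Then $EN\ge n^{2\eta-o(1)}$, and we apply (4) with $RSS_T-RSS_{T\cup\{i\}}=\xi_i^2$. The increments depend only on the direction of the residual $(\mathbf I-\mathbf H_T)\mathbf y$. That direction is independent of $(RSS_T,\mathbf H_T\mathbf y)$, which determines $z_T$. □

The third lemma bounds all competitors from above. For $M\ne T$ write
$$a=|T\setminus M|,\qquad m=|M\setminus T|,\qquad U=M\cup T,$$
$$G_U=RSS_T-RSS_U,\qquad \Delta_M=z_M-z_T,\qquad D_M=p(|M|)-p(t).$$
We say that $M$ has

- *type* I if $a\le m/\ell$;
- *type* II if $m/\ell<a\le n/\ell^4$;
- *type* III otherwise.

Always $D_M\ge-Ca/n$ and $D_M\ge-p(k)$. For type I, $D_M\ge(1-1/\ell)m/(n-t)>0$.

LEMMA 4. *For $\theta\in\Theta$, the following hold simultaneously w.h.p.*

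(a) *$z_F\le(\omega+o(1))\ell$ and $z_F-z_T\le C$. If $t\ge n/\ell^4$, then $z_T\ge(\gamma-o(1))\ell$.*

(b) *For every $m\ge1$,*
$$\sum_{U\supset T,\ |U|=t+m}\exp\Big(\frac{G_U}{2+2/\ell}\Big)\le\Big(\frac{\ell n}m\Big)^m. \tag{5}$$
*In particular $G_U\le3m\ell$. If $m\le n/\sqrt\ell$, then $\Delta_U\le(1+o(1))G_U/(n-t)$.*

(c) *For type* I, *with $d=C/(\ell\sqrt n)$,*
$$\Delta_M\le(2+o(1))\ell D_M\qquad\text{and}\qquad\Delta_M\le\max\{(1+o(1))\ell D_M,\ d\}.$$

(d) *For types* II *and* III, *$RSS_M\ge RSS_T+an^\gamma/(2K)$. Moreover, $\Delta_M\le-a\ell^4/n$ for type* II, *and $\Delta_M\le-(\gamma-o(1))\ell$ for type* III.

PROOF. W.h.p., $\|\mathbf y\|^2$, $RSS_T$ and $RSS_F$ are $1+o(1)$ times their means. Since $tn^\gamma/K\le\|\mathbf X\theta\|^2\le Kkn^\omega$, this gives (a).

Each $G_U$ is $\chi^2_m$, so the left side of (5) has mean at most $(en/m)^m(1+\ell)^{m/2}$. Thus (5) fails for some $m$ with probability at most $\sum_{m\ge1}(e\sqrt{1+\ell}/\ell)^m\to0$. From (5),
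$$G_U\le(2+2/\ell)\,m\log(\ell n/m).$$
This is $o(n)$ for $m\le n/\sqrt\ell$. Since $\Delta_U=-\log(1-G_U/RSS_T)$, (b) follows.

For (c), note that $\Delta_M\le\Delta_U$. If $m>n/\sqrt\ell$, then $\Delta_M\le C\le\ell D_M$. Otherwise,
$$\Delta_M\le(2+o(1))\frac{m\log(\ell n/m)}{n-t}.$$
The logarithm is at most $(1+o(1))\ell$, which gives the first bound. If $m\ge\sqrt n/\ell^2$, the logarithm is at most $(\frac12+o(1))\ell$. If $m<\sqrt n/\ell^2$, the whole expression is at most $d$. This gives the second bound.

For (d), observe that $\|(\mathbf H_U-\mathbf H_M)\varepsilon\|^2$ is $\chi^2_a$. It exceeds $8(a+m)\ell$ with probability at most $2^{a/2}n^{-2(a+m)}$. At most $n^r$ models have $a+m=r$, so w.h.p. this happens for no $M$. For types II and III we have $m<a\ell$, hence $8(a+m)\ell\le16a\ell^2$ and $G_U\le3a\ell^2$. By (E), $\|(\mathbf H_U-\mathbf H_M)\mathbf X\theta\|^2\ge an^\gamma/K$. Therefore
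$$RSS_M\ge RSS_T-3a\ell^2+a\big(\sqrt{n^\gamma/K}-4\ell\big)^2\ge RSS_T+\frac{an^\gamma}{2K}.$$
As $RSS_T\le2n$, we get $\Delta_M\le-\log(1+xA)$ with $x=a\ell^4/n$ and $A=n^\gamma/(4K\ell^4)$. For $x\le1$, concavity gives $\log(1+xA)\ge x\log(1+A)\ge x$. For $x>1$, we have $\log(1+xA)\ge(\gamma-o(1))\ell$. □

## 4. The consistency boundary for procedures from below

We locate the boundary in three steps.

1. Chain the preferences that a consistent criterion must have, and reach a contradiction when $\gamma$ is small.
2. Construct a consistent criterion for all larger $\gamma$.
3. Reproduce that criterion by a posterior distribution.

### 4.1. *Inconsistency*

THEOREM 1. *Assume* (E) *and $\gamma<\min(L,\omega/2)$. For every criterion from below there are $\theta_n\in\Theta$ under which, with probability tending to one, at least $n^{1/4}$ wrong models score at least as high as $T$.*

*In particular, for every Bayesian procedure from below there are $\theta_n\in\Theta$ such that $P_{\theta_n}\{P(T|\mathbf y)\le n^{-1/4}\}\to1$.*

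PROOF. Choose $\eta\in(0,1/10)$ with $(1-9\eta)L>\gamma+2\eta$ and $2\gamma+6\eta\le\omega$. Let $\mathcal A$ be the event that fewer than $n^{1/4}$ wrong models score at least as high as $T$. If the theorem fails, there is a $q>0$ such that $\inf_\Theta P_\theta(\mathcal A)\ge q$ for infinitely many $n$. Fix a large such $n$. Under any $\theta\in\Theta$, the event $\mathcal A$ then occurs together with the conclusions of Lemmas 2 and 3, whenever these apply, for some $\mathbf y$.

With $m=\lceil n^{1/2+\eta}\rceil$, define
$$t_r=j_0+rm,\qquad\zeta_0=(\gamma+2\eta)\ell,\qquad\zeta_{r+1}=\zeta_r+(1-9\eta)\frac{m\ell}{n-t_r}.$$
Let $r_*$ be the first index with $\zeta_{r_*}\ge2\zeta_0$. The Riemann sum $\sum m/(n-t_r)$ over $t_{r+1}\le k-n/\ell$ tends to $L$. So $r_*$ exists and $t_{r_*}\le k-n/\ell$. Also, $\zeta_r-\delta\in J$ for all $r\le r_*$.

We construct models $M_0\subset M_1\subset\dots\subset M_{r_*}$ with $|M_r|=t_r$ and
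$$s_{M_0}(\zeta_0)>s_{M_1}(\zeta_1)>\dots>s_{M_{r_*}}(\zeta_{r_*}). \tag{6}$$
Take any $M_0$ of size $j_0$. Given $M_r$, apply Lemma 2 with $T=M_r$ and $z=\zeta_r-\delta$. Choose a $\mathbf y\in\mathcal A$ satisfying the conclusions of Lemmas 2 and 3(i), so that $\zeta_r-2\delta\le z_T\le\zeta_r$. One of the models in Lemma 3(i) must score strictly below $T$. Call it $M_{r+1}$. Since $\delta=o(m/n)$, we have $z_{M_{r+1}}\ge\zeta_{r+1}$. By monotonicity,
$$s_{M_{r+1}}(\zeta_{r+1})\le s_{M_{r+1}}(z_{M_{r+1}})<s_{M_r}(z_{M_r})\le s_{M_r}(\zeta_r).$$
This proves (6), which is a statement about the criterion and involves no data.

Now apply Lemma 2 with $T=M_{r_*}$, the same $M_0$ and $z=\zeta_{r_*}-\delta$. W.h.p.,
$$z_T\le\zeta_{r_*}\qquad\text{and}\qquad z_{M_0}\ge\zeta_0+\eta\ell-\delta .$$
For $0\le r\le n^{1/4}$ we have $\zeta_r=\zeta_0+o(1)$. Hence $r<r_*$ and $z_{M_r}\ge z_{M_0}\ge\zeta_r$. By (6),
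$$s_{M_r}(z_{M_r})\ge s_{M_r}(\zeta_r)>s_T(\zeta_{r_*})\ge s_T(z_T).$$
Thus $\mathcal A$ fails w.h.p., a contradiction. The last assertion follows from Lemma 1 and (1). □

### 4.2. *Consistency*

The chain charges about $\ell/(n-t)$ for each regressor. The best single spurious regressor gains twice as much, so Theorem 1 might appear to lose a factor of two. However, the larger rate is available only for gains smaller than the sampling fluctuation of $z_T$. A criterion shaped like a staircase can deal with those gains separately.

THEOREM 2. *Assume* (E) *and $\gamma>\min(L,\omega/2)$. There is a criterion from below that is consistent on $\Theta$. There is also a Bayesian procedure from below that is posterior consistent on $\Theta$.*

PROOF. Work on the event of Lemma 4, and put $v_M=z_M-3\ell p(|M|)$. By parts (c) and (d),
$$v_M<v_T\ \text{ for types I and II},\qquad v_M<v_T+\ell^2\ \text{ for type III}. \tag{7}$$
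Our scores have the form $v_M+\ell^2b_M$, where $b_M$ is an integer-valued nondecreasing function of $z_M$. By (7), it suffices to have, w.h.p.,
$$b_M\le b_T\ \text{ for types I and II},\qquad b_M<b_T\ \text{ for type III}. \tag{8}$$

*Case $\gamma>L$.* Fix $\kappa\in(1,\gamma/L)$, and set
$$u_M=z_M-\kappa\ell p(|M|),\qquad b_M=\lfloor u_M+\tfrac12\rfloor .$$
Lemma 4 gives $u_M\le u_T+d$ for types I and II. For type III it gives
$$u_M-u_T\le-(\gamma-\kappa L-o(1))\ell<-1 .$$
So (8) holds unless $u_T+\frac12$ lies below an integer by a positive amount at most $d$. That exceptional event places $z_T$ in a fixed union of intervals of length $d$, repeated with period one.

We may assume that $z_T\ge1/4$. If $t\ge n/\ell^4$, this follows from Lemma 4(a). Otherwise $u_T=z_T-o(1)$, and the exceptional event itself implies it.

Write $z_T=\log(1+V/W)$, where $V=\|\mathbf H_T\mathbf y\|^2$ and $W=RSS_T\sim\chi^2_{\nu-t}$ are independent. Given $V$, the derivative of $z_T$ with respect to $\log W$ is $-(1-e^{-z_T})$. W.h.p. $|\log\{W/(n-t)\}|\le1/4$, and on this range $z_T$ can reach at most one of the intervals. Together with $z_T\ge1/4$, this confines $\log W$ to an interval of length at most $5d$. The density of $\log W$ is at most $C\sqrt n$. Hence the exceptional event has probability at most $Cd\sqrt n+o(1)\to0$.

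*Case $\gamma>\omega/2$.* Fix $\gamma'\in(\omega-\gamma,\gamma)$, and set
$$u_M=\max(v_M,\ z_M-\sqrt\ell),\qquad b_M=1\{u_M\ge\gamma'\ell\}.$$
If $t\ge n/\ell^4$, then $b_T=1$ by Lemma 4(a). A model of type III has $u_M\le z_M\le(\omega-\gamma+o(1))\ell$, so $b_M=0$.

If $t<n/\ell^4$, there are no models of type III, and $v_T=z_T-o(1)$. Then (7) and $z_M\le z_T+C$ give $u_M<v_T\le u_T$ for all $M\ne T$. In both situations (8) holds.

This proves the first assertion. The second follows from Lemma 5 in the Appendix, applied for each $n$ with tolerance $1/n$. □

### 4.3. *Comparison with selection from above*

The failure in Theorem 1 is not due to a lack of information. Selection from above uses the ratios $RSS_F/RSS_M$, and these suffice for every $\gamma>0$. The following criterion is of the generalized information type studied by Shao (1997). We claim no novelty for it, and check it only for comparison.

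PROPOSITION 1. *Under* (E), *for all $0<\gamma\le\omega<\infty$ and uniformly on $\Theta$, the unique minimizer of*
$$(n-k)\frac{RSS_M}{RSS_F}+4\ell|M|$$
*is $T$ with probability tending to one.*

PROOF. W.h.p., $(n-k)/RSS_F=1+o(1)$ and Lemma 4 applies. For type I, $RSS_M-RSS_T\ge-3m\ell$ and $|M|-t\ge(1-1/\ell)m$. For the other types, $RSS_M-RSS_T\ge an^\gamma/(2K)$ and $|M|-t\ge-a$. In each case the criterion is larger at $M$ than at $T$. □

## 5. Intrinsic priors, $g$-priors and the Schwarz approximation

Regular weights cannot imitate the staircase, and they pay the factor of two. To show this we must build the chain one regressor at a time. Each step then gains $O(\ell/n)$, far less than the error $\delta$ in placing $z_T$. Convexity turns these errors into a nearly centered random walk, whose total effect is $o(\ell)$.

THEOREM 3. *Assume* (E) *and $\gamma<\min(2L,\omega/2)$. For any regular weights,*
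$$\inf_{\theta\in\Theta}E_\theta P(T|\mathbf y)\to0 .$$
*This covers the intrinsic priors from below, all mixtures of $g$-priors and the Schwarz approximation, each with an arbitrary model prior.*

PROOF. Choose $\eta\in(0,1/10)$ with $2(1-4\eta)L>\gamma+3\eta$ and $2\gamma+9\eta\le\omega$. If the theorem fails, there is a $q>0$ such that, for infinitely many $n$,
$$P_\theta\{P(T|\mathbf y)\ge q\}\ge q\qquad\text{for all }\theta\in\Theta. \tag{9}$$
Fix a large such $n$. By (9), all weights are positive. Let $f_j(z)$ be the average of $s_M(z)=\log w_M(e^{-z})$ over the models of size $j$.

*Step 1: adding one regressor.* Let $|M|=j\in[j_0,k-n/\ell]$ and $z\in J$. We claim that some $z'\in[z-\delta,z+\delta]$ satisfies
$$\frac1{k-j}\sum_{i\notin M}s_{M\cup\{i\}}(z'+h_j)\le s_M(z')-1. \tag{10}$$
Take $\theta$ from Lemma 2 with $T=M$, and define
$$I(x)=\{i\notin M:\ s_{M\cup\{i\}}(x+h_j)>s_M(x)-2\}.$$
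By the independence in Lemma 3(ii), we may apply that lemma to $I(z_T)$ conditionally on $z_T$. Thus, w.h.p., either $|I(z_T)|<n^{1-\eta}$, or at least $n^\eta$ models have weight exceeding $e^{-2}w_T(\mathcal B_T)$. The second alternative forces $P(T|\mathbf y)<q$. So by (9) there is a $\mathbf y$ such that, with $z'=z_T$,
$$P(T|\mathbf y)\ge q,\qquad|z'-z|\le\delta,\qquad|I(z')|<n^{1-\eta}.$$
For every $i\notin M$ we have $z_{M\cup\{i\}}\ge z'$, and therefore $s_{M\cup\{i\}}(z')\le s_M(z')+\log(1/q)$. The Lipschitz property gives $s_{M\cup\{i\}}(z'+h_j)\le s_M(z')+C\ell$. Using this bound on $I(z')$, the left side of (10) is at most $s_M(z')-2+C\ell^2n^{-\eta}$. This proves the claim.

*Step 2: convexity.* Suppose $z\pm\delta\in J$, and put $B=e^{-z}$. Both sides of (10) are convex functions of $b=e^{-z'}$. Step 1 at $z+\delta$ and at $z-\delta$ shows that (10) holds at points $b_1,b_2$ with
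$$(1-3\delta)B\le b_1\le B\le b_2\le(1+3\delta)B .$$
At $B$, the left side of (10) lies below its chord over $[b_1,b_2]$. That chord lies below the corresponding chord of the right side, which in turn lies below the chord of the right side over $[(1-3\delta)B,(1+3\delta)B]$. Averaging over $M$ gives
$$f_{j+1}(z+h_j)\le Ef_j(z+\chi)-1, \tag{11}$$
where $\chi$ takes the two values $-\log(1\pm3\delta)$ with equal probability.

*Step 3: the ends of the chain.* Set $\zeta_{j_0}=(\gamma+3\eta)\ell$ and $\zeta_{j+1}=\zeta_j+h_j$. Let $j_*$ be the first index with $\zeta_{j_*}\ge2\zeta_{j_0}$. By the choice of $\eta$, $j_*\le k-n/\ell$, and clearly $j_*-j_0\to\infty$. Put
$$\phi_j(x)=f_j(\zeta_j+x)-f_{j_*}(\zeta_{j_*}).$$
For $j_0\le j<j_*$ and $|x|\le\eta\ell$ we have $\zeta_j+x\pm\delta\in J$, so (11) becomes
$$\phi_{j+1}(x)\le E\phi_j(x+\chi)-1. \tag{12}$$

Take any $M_0\subset T$ of sizes $j_0$ and $j_*$, and apply Lemma 2 with $z=\zeta_{j_*}-\delta$. By (9), some $\mathbf y$ has $P(T|\mathbf y)\ge q$, $z_T\le\zeta_{j_*}$ and $z_{M_0}\ge\zeta_{j_0}+\eta\ell$. Hence $s_{M_0}(\zeta_{j_0}+\eta\ell)$ is at most $s_T(\zeta_{j_*})+\log(1/q)$, and so is $s_M(0)$ for every $M$. Averaging over $(M_0,T)$, and using the Lipschitz property for the second bound, we obtain
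$$\phi_{j_0}(x)\le\log(1/q)\quad(|x|\le\eta\ell),\qquad\phi_j(x)\le n^2\quad(|x|\le2\eta\ell,\ j_0\le j\le j_*). \tag{13}$$

*Step 4: the random walk.* Let $V_r$ be a sum of $r$ independent copies of $\chi$. Stop at time $j_*-j_0$ or upon first leaving $[-\eta\ell,\eta\ell]$, whichever comes first. By (12), the stopped process $\phi_{j_*-r}(V_r)-r$ is a submartingale starting at zero.

We have $|\chi|\le4\delta$ and $n|E\chi|\le C\sqrt\ell$. By Hoeffding's inequality and a union bound, the walk leaves the interval with probability at most
$$2n\exp(-\eta^2\ell^{3/2}/128)=o(n^{-2}).$$
By (13), the terminal value of the submartingale is at most $n^2$ if the walk leaves. Otherwise it is at most $\log(1/q)-(j_*-j_0)\le-1$. Its expectation is therefore negative, a contradiction. □

The exponent $2L$ is attained by a single $g$-prior with a suitable model prior.

THEOREM 4. *Assume* (E) *and $\gamma>2L$. Fix $\kappa\in(2,\gamma/L)$. The $g$-prior with $g=n^{\omega+2}$ and model prior*
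$$\pi(M)\propto(1+g)^{|M|/2}\exp\{-\tfrac12\nu\kappa\ell\,p(|M|)\}$$
*is posterior consistent on $\Theta$.*

PROOF. Work on the event of Lemma 4. Since $g\mathcal B_T\ge n^{2-o(1)}$, formula (3) gives
$$\frac{P(M|\mathbf y)}{P(T|\mathbf y)}\le2r_M,\qquad r_M=\exp\{\tfrac\nu2(\Delta_M-\kappa\ell D_M)\}.$$
We show that $\sum_{M\ne T}r_M\to0$.

For type III, $r_M\le\exp\{-\frac\nu2(\gamma-\kappa L-o(1))\ell\}$, and there are at most $2^k$ models.

For type II with a given $a\ge1$, there are at most $n^{a+a\ell}\le e^{2a\ell^2}$ models, each with $r_M\le e^{-a\ell^4/4}$. The sum over $a$ tends to zero.

For type I, at most $n^{m/\ell}=e^m$ models share a given $U$. Each has $\Delta_M\le\Delta_U$ and $D_M\ge D_U-Cm/(\ell n)$, so together they contribute at most $e^{Cm}r_U$. If $m>n/\sqrt\ell$, then $r_U\le\exp\{\frac\nu2(C-\kappa\sqrt\ell)\}$, and the total over such $U$ tends to zero.

It remains to treat $m\le n/\sqrt\ell$. Fix $\kappa'\in(1,\kappa/2)$, and let $\epsilon_n\ge0$ be the $o(1)$ term in Lemma 4(b). Since $D_U\ge m/(n-t)$,
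$$\log r_U\le\lambda\Big(\frac{G_U}{2+2/\ell}-\kappa'm\ell\Big),\qquad\lambda=\frac{(1+\epsilon_n)(1+1/\ell)\nu}{n-t}\ge1 .$$
By (5) and the inequality $\sum x_i^\lambda\le(\sum x_i)^\lambda$, the sum of $r_U$ for a given $m$ is at most $(\ell n^{1-\kappa'})^m$. Finally, $\sum_{m\ge1}(e^C\ell n^{1-\kappa'})^m\to0$. □

The case $\gamma=1$ requires every nonzero coefficient to satisfy $|\beta_i|\ge\sigma$. Theorems 1–4 then give the following.

COROLLARY 1. *Assume* (E), *$\gamma=1$ and $2<\omega<\infty$.*

(i) *If $c<1-e^{-1}\approx0.632$, some Bayesian procedure from below is posterior consistent on $\Theta$. If $c>1-e^{-1}$, none is, and no criterion from below is consistent on $\Theta$.*

(ii) *If $c<1-e^{-1/2}\approx0.393$, some $g$-prior procedure is posterior consistent on $\Theta$. If $c>1-e^{-1/2}$, no procedure with regular weights is.*

## 6. Discussion

With $k$ fixed, the two directions of encompassing are asymptotically interchangeable. With $k$ proportional to $n$ and uniform consistency as the goal, the statistics used from below impose a limit that no prior removes. We add some remarks on scope.

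1. A polynomial loss does not require large coefficients. If $|\beta_i|\le\sigma$ for all $i$, then $\omega=1$ and the critical exponent is $\min(L,1/2)$. This is positive for every $c$, whereas Proposition 1 covers every $\gamma>0$.

2. The unfavorable parameter in Theorem 1 must depend on the criterion. To see this, use in the proof of Theorem 2
$$b_M=\lfloor z_M-\ell^{3/4}p(|M|)+\xi\rfloor,$$
with a single independent $\xi$ uniform on $(0,1)$. By Lemma 4, the argument of the floor exceeds its value at $T$ by at most $o(1)$ for types I and II. For type III it is smaller by more than one. Hence (8) holds w.h.p. for every $\gamma>0$. Randomization thus removes the obstruction, and Theorem 1 cannot be proved by averaging over a fixed distribution on $\Theta$.

3. The priors in Theorems 2 and 4 depend on $n$, $c$, $\gamma$ and $\omega$. They show that the bounds are sharp and are not proposed for routine use. Likewise, $2L$ is sharp for the regular class as a whole. We do not claim that the intrinsic priors attain it.

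4. We have not treated equality in the thresholds, regular weights with $\omega/2\le\gamma<2L$, or the intrinsic procedure from above. The lower bounds also do not apply to Bayes factors that use more of the data than $\mathcal B_M$, such as those from block $g$-priors or product nonlocal priors.

## APPENDIX: FROM A CRITERION TO A PRIOR

LEMMA 5. *Fix $n$ with $k<\nu$, a real-valued criterion from below and $\epsilon>0$. There is a Bayesian procedure from below such that, for all $\theta\in\Theta$,*
$$E_\theta P(T|\mathbf y)\ge P_\theta(T\text{ is the unique maximizer of the score})-\epsilon .$$

PROOF. We first replace the scores by convex functions of $B$. For an integer $N$ and $M\neq\emptyset$, put
$$A_{Mi}=\exp\{Ns_M(\log(N/i))\},\qquad\Phi_M(B)=\max_{1\le i\le N}A_{Mi}\Big(\frac{i+1}N-B\Big).$$
Let $\Phi_\emptyset=\exp\{Ns_\emptyset(0)\}$. These functions are positive on $[0,1]$.

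Fix $B\in(0,1)$ and $N>1/B$. The term $i=\lceil NB\rceil$ is at least $A_{Mi}/N$. Every positive term has $i/N>B-1/N$ and is at most $2A_{Mi}$. Consequently, whenever $s_M$ is continuous at $-\log B$,
$$N^{-1}\log\Phi_M(B)\to s_M(-\log B)\qquad(N\to\infty). \tag{14}$$
Monotone functions have countably many discontinuities. So (14) holds at $B=\mathcal B_M$ for all $M$ and almost all $\mathbf y$.

Next let $S_M(r)$ be the prior under which $\mathbf X_M\theta_M$ is uniform on the sphere of radius $r$ in the span of $\mathbf X_M$. Its Bayes factor is $\psi_{|M|}(r,\mathcal B_M)$, given by (2). As $x\to\infty$,
$$\log E\cosh(x\rho\,\Xi_j)=x^2/2+o(x^2).$$
The upper bound uses $|\Xi_j|\le1$. For the lower bound, restrict to $\Xi_j$ near one and $\rho\in[x,x+1]$. Hence $r^{-2}\log\psi_j(r,B)\to-B/2$ as $r\to\infty$. By monotonicity in $B$, the convergence is uniform on $[0,1]$.

Up to a common normalizing constant, which we omit, define
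$$\pi(M)Q_M=\sum_{i=1}^N e^{\tau A_{Mi}(i+1)/N}\,S_M\big(\sqrt{2\tau A_{Mi}}\big),\qquad\pi(\emptyset)=e^{\tau\Phi_\emptyset}.$$
Then $\tau^{-1}\log w_M\to\Phi_M$ uniformly as $\tau\to\infty$. Choose $\tau=\tau_N$ so large that $\tau\Phi_M\ge1$ and $\tau\Phi_M/2\le\log w_M\le2\tau\Phi_M$ on $[0,1]$, for all $M$.

For almost every $\mathbf y$ at which $T$ is the unique maximizer, (14) gives $\Phi_T(\mathcal B_T)/\Phi_M(\mathcal B_M)\to\infty$ for each $M\ne T$. Therefore
$$\log\frac{w_T(\mathcal B_T)}{w_M(\mathcal B_M)}\ge\tau\Phi_M(\mathcal B_M)\Big(\frac{\Phi_T(\mathcal B_T)}{2\Phi_M(\mathcal B_M)}-2\Big)\to\infty,$$
and $P(T|\mathbf y)\to1$ as $N\to\infty$.

Since $\Theta$ is bounded, the densities of $\mathbf y$ are dominated by a single integrable function. There are finitely many possible supports $T$. Dominated convergence thus gives the assertion, uniformly in $\theta$, for $N$ large enough. □
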